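\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Slack Covers: Exact Optimal Transport in Three Dimensions\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport with squared Euclidean cost is a basic tool for comparing distributions and point clouds. For two measures on $n$ points it is a linear program whose dual has $n^2$ constraints, and previous exact algorithms for three-dimensional data take close to quadratic time. We give a deterministic algorithm that finds an exactly optimal plan in $\R^3$ in time $O(n^{1+\gamma})$, for every fixed $\gamma>0$, when coordinates and masses are polynomially bounded integers. The algorithm rests on a structural theorem: the slacks of any feasible dual solution can be described, up to a constant factor, by a family of bicliques of almost-linear total size. This holds even though three-dimensional power diagrams can have quadratic complexity. The structural theorem is false in $\R^4$, and we show that an almost-linear transport algorithm there would solve Hopcroft's point--line incidence problem on integer inputs in almost-linear time.
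\end{abstract}

\section{Introduction}
Optimal transport (OT) measures the distance between two distributions by the cheapest way of moving one onto the other. Its most widely used version charges the squared Euclidean distance and defines the Wasserstein distance $W_2$. In machine learning it underlies generative modeling, domain adaptation and two-sample testing. Many of its applications, including shape registration, color transfer and volumetric imaging, concern data in three dimensions \cite{PC19}.

Between two measures on $n$ points, OT is a minimum-cost flow problem on the complete bipartite graph. Flows can now be computed in time almost linear in the number of arcs \cite{CKL22,BCK23}, which gives an $n^{2+o(1)}$ algorithm. The input, however, consists of only $O(n)$ numbers. Work going back to Vaidya \cite{Vai89} asks how far geometry can close this gap. For approximate solutions it closes almost completely, at a price polynomial in the inverse accuracy. Exact solutions have been much harder to obtain.

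Three dimensions pose a particular obstacle. Exact geometric algorithms inspect the dual constraints through weighted nearest-neighbor queries, that is, through power diagrams. These have linear size in the plane, but can have quadratic size in $\R^3$. The classical bound even for the closest pair between two point sets in $\R^3$ is about $n^{4/3}$ \cite{AESW91}, and an OT solver has to do much more than find one pair.

We show that this obstacle can be avoided for inputs of polynomial precision. A solver needs the slack of each constraint only up to a constant factor, and at that resolution the $n^2$ slacks have a description of almost-linear size.

\subsection{Our Results and Techniques}
An instance consists of points $x_i,y_j\in\Z^d$, at most $n$ on each side, with positive integer masses $\mu_i,\nu_j$ of equal total. All these integers have absolute value at most $U$. The goal is to solve
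\begin{equation}\label{eq:ot}
\min_{\pi\ge0}\ \sum_{i,j}\pi_{ij}\|x_i-y_j\|^2\quad\text{subject to}\quad\sum_j\pi_{ij}=\mu_i,\quad\sum_i\pi_{ij}=\nu_j .
\end{equation}
A feasible $\pi$ is a \emph{plan}, and is output as a list of its nonzero entries.

\paragraph{Exact Transport in Three Dimensions.} Our main result reaches the best possible exponent of $n$.

\begin{theorem}\label{thm:main}
For every fixed $\gamma>0$, a deterministic algorithm finds an optimal integral plan for \eqref{eq:ot} with $d=3$ in time $O\big(n\,(nU)^{\gamma}\big)$.
\end{theorem}

For $U=\poly(n)$ the exponent is arbitrarily close to $1$. The best earlier exponents we know of are $2$ for general masses and $11/6$ for unit masses. By rounding coordinates and masses, the theorem also gives $W_2^2$ between any two $n$-point probability measures on $[0,1]^3$, to additive error $\alpha$, in time $O(n(n/\alpha)^\gamma)$.

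\paragraph{A Barrier in Four Dimensions.} The \emph{integer Hopcroft problem} gives $n$ points of $\Z^2$ and $n$ lines with integer slopes and intercepts, all bounded by $\poly(n)$, and asks whether some point lies on some line. It can be solved in time $O(n^{4/3})$ \cite{CZ22}, partitioning algorithms need time $\Omega(n^{4/3})$ for the general problem \cite{Eri96}, and we know of no almost-linear algorithm.

\begin{theorem}\label{thm:four}
The integer Hopcroft problem reduces, in time $n\poly(\log n)$, to one instance of \eqref{eq:ot} with $d=4$, $2n+1$ unit masses on each side, and $U=\poly(n)$.
\end{theorem}

Hence, unless the integer Hopcroft problem has an almost-linear algorithm, exact OT on polynomially bounded inputs takes almost-linear time precisely when $d\le3$.

\paragraph{Our Techniques.} Up to a row term and a column term, the slack of a dual constraint is an inner product in $\R^3$. For a feasible dual solution, every slack is also nonnegative. We use these two facts as follows.
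\begin{itemize}
\item \textbf{Compression.} We cover any given graph of small-slack pairs by bicliques of small slack, using each vertex only a few times on average. To do so, we project to a plane and split each neighborhood into patches. Patches that cross are forced into a common biclique. Patches that do not cross form stacks, and a typical point meets a stack in few essentially different places. This is the main step.
\item \textbf{Descent through scales.} Halving the slack threshold enlarges a cover by a constant factor. Two compressions, one on each side, restore its size.
\item \textbf{Reduction to sparse flows.} The covers define a sparse network. One flow computation on it closes a constant fraction of the duality gap.
\end{itemize}

\subsection{Related Work}
Exact geometric transportation in the plane can be solved in $\widetilde O(n^2)$ time \cite{AFPVX17}. For unit masses and integer costs, Sharathkumar and Agarwal \cite{SA12} implement the scaling method of \cite{GT89} with $\widetilde O(n^{3/2})$ weighted nearest-neighbor operations. With the data structures of \cite{AM95}, this gives the exponent $11/6$ quoted above. Near-linear approximation algorithms are known in fixed dimension \cite{ABRW18,KNP19,FL23}, and subquadratic ones in high dimension \cite{AZ23,BCJW25}. Replacing a biclique by a hub vertex is due to Feder and Motwani \cite{FM95}. It was combined with almost-linear flow algorithms in \cite{AZ23} for approximate transport and in \cite{CCCK24} for bottleneck matching.

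Two results are closest to our structural theorem. Edelsbrunner and Sharir \cite{ES90} prove an $O(n^{4/3})$ bound on nondegenerate incidences between points and supporting hyperplanes in $\R^4$, which correspond to our pairs of zero slack. Huang and Chen \cite{HC26} cover near-maximal inner products by blocks in order to compute softmax attention. Their bound is near-linear in the dimension corresponding to planar OT, and is $\widetilde O(n^{4/3})$ in the one corresponding to ours. Our proof borrows Wolff's two-ends reduction \cite{Wol95}, ball growing \cite{Awe85} and barycentric spanners \cite{AK04}. Theorem~\ref{thm:four} uses the lifting by which Erickson relates Hopcroft's problem to halfspace emptiness \cite{Eri00}.

\section{Preliminaries}
\begin{definition}
Given costs $c_{ij}$ and \textbf{potentials} $u_i,v_j$, the \textbf{slack} of a pair is $S_{ij}=c_{ij}-u_i-v_j$. The potentials are \textbf{feasible} if $S\ge0$. Their \textbf{value} is $\ip\mu u+\ip\nu v$, and their \textbf{gap} is the optimal transport cost minus their value.
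\end{definition}

Every plan satisfies $\ip c\pi=\ip S\pi+\ip\mu u+\ip\nu v$. The gap therefore equals $\min_\pi\ip S\pi$.

\begin{theorem}[\cite{BCK23}]\label{thm:flow}
In a network with $m$ arcs and integer demands, capacities and costs of absolute value at most $C$, an integral minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log^2C$.
\end{theorem}

Optimal integer vertex potentials can be found in the same time. They are the distances in the residual network from a new root joined to every vertex at cost zero. To compute these, use Theorem~\ref{thm:flow} to send one unit from the root to each vertex. Every arc in the support of this flow is tight for the distances, so a traversal of the support recovers them.

\begin{lemma}[Barycentric spanners \cite{AK04}]\label{lem:span}
Given $m$ vectors in $\Z^5$ with $L$-bit entries, in time $m\poly(L)$ one can choose five of them, possibly with repetition, so that every given vector is a linear combination of the five with coefficients in $[-2,2]$.
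\end{lemma}
\begin{proof}
Start with a basis of the span, chosen among the vectors. If some vector has a coefficient of absolute value above $2$, exchange it for the corresponding basis vector. This at least doubles the volume of the basis, which stays between $1$ and $2^{O(L)}$.
\end{proof}

\section{Method \& Framework}
This section constructs the covers. Transport plans play no role until Section~\ref{sec:ot}.

\subsection{Setting}
\begin{definition}
A \textbf{slack system} has a finite set $A$ of \emph{rows} and a finite set $B$ of \emph{columns}. A row $a$ carries $(x_a,\phi_a)\in\Z^3\times\Z$, a column $b$ carries $(y_b,\psi_b)\in\Z^3\times\Z$, and
\[
S(a,b):=\phi_a+\psi_b-\ip{x_a}{y_b}\ \ge\ 0\qquad\text{for all }a\in A,\ b\in B.
\]
Different rows, or different columns, may carry the same data. The system has \textbf{length} $L\ge1$ if $|A|$, $|B|$ and the absolute values of all these integers are at most $2^L$.
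\end{definition}

\begin{definition}
A \textbf{biclique} is a set $A'\times B'\subseteq A\times B$, and its size is $|A'|+|B'|$. A \textbf{$(t,\kappa)$-cover} is a family of bicliques whose union contains every pair with $S\le t$, and only pairs with $S\le\kappa t$. The size of a family is the sum of the sizes of its members.
\end{definition}

The definitions are symmetric in rows and columns. Since $S$ is affine in $(x_a,\phi_a)$, it extends to convex combinations of rows and remains nonnegative.

For a nonempty set $P$ of rows, apply Lemma~\ref{lem:span} to the vectors $(x_a,\phi_a,1)$. We call the average $\bar a$ of the five chosen rows the \emph{center} of $P$. Nonnegativity gives
\begin{equation}\label{eq:center}
S(\bar a,b)\ \le\ \max_{a\in P}S(a,b)\ \le\ 10\,S(\bar a,b)\qquad\text{for every column }b.
\end{equation}

\subsection{Compressing an explicit graph}
Suppose first that the pairs to be covered are given as a list. Later a row will stand for a whole set of rows, so we allow weights.

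\begin{theorem}[Compression]\label{thm:compress}
For every $\beta\in(0,1)$ there are integers $C,\kappa_0\ge 1$ with the following property. Suppose we are given a slack system of length $L$, a threshold $t\ge1$ with $O(L)$ bits, a set $G$ of pairs with $S\le t$, and positive integer row weights $\omega$ with $\omega(A)\le2^L$. Put $Z=C2^{\beta L}$. In deterministic time $Z\cdot(|G|+|A|+|B|)$ we can find bicliques $A_f\times B_f$ that cover $G$ and satisfy:
\begin{enumerate}
\item $S\le\kappa_0t$ on every biclique;
\item every column lies in at most $Z$ of the sets $B_f$;
\item $\sum_f\omega(A_f)\le Z\,\omega(A)$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app}. It is the only part of the algorithm that depends on the dimension being three.

\subsection{Covers at every scale}
We cannot afford to list all pairs of small slack, since there may be $n^2$ of them. We therefore apply Theorem~\ref{thm:compress} to the centers of the bicliques in a cover that we already have.

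\begin{theorem}\label{thm:cover}
For every $\gamma\in(0,1)$ there is an integer $\kappa$ with the following property. Given a slack system of length $L$ with at most $n$ rows and $n$ columns, we can compute a $(t,\kappa)$-cover for every $t\in\{1,2,4,\dots,2^{2L+3}\}$. The total size and the deterministic running time are $O(n2^{\gamma L})$.
\end{theorem}
\begin{proof}
We may assume that $L$ exceeds a constant depending on $\gamma$. Take $C,\kappa_0$ from Theorem~\ref{thm:compress} with $\beta=\gamma/13$. We will apply that theorem with length $3L$, so put $Z=C2^{3\beta L}$ and $\kappa=300\kappa_0^2$.

All slacks are at most $2^{2L+3}$, so $A\times B$ is a cover at the top scale. Given a $(t,\kappa)$-cover of size at most $2Z^2n$ with $t\ge2$, we build a $(t/2,\kappa)$-cover with the same size bound in three steps.

\emph{Splitting.} In each biclique, apply Lemma~\ref{lem:span} to the rows and to the columns. This writes
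\[
S(a,b)=\sum_{i,j\le5}\lambda_i(a)\,\lambda'_j(b)\,S(a_i,b_j),\qquad |\lambda_i(a)|,|\lambda'_j(b)|\le2,\quad 0\le S(a_i,b_j)\le\kappa t.
\]
Group the rows, and likewise the columns, by their coefficients rounded down to multiples of $1/(200\kappa)$. There are $O(1)$ groups. On a row group times a column group, $S$ varies by at most $25\cdot4\cdot\kappa t/(200\kappa)=t/2$. Evaluate one entry of each such product, and keep the product if that entry is at most $t$. The kept bicliques have total size $O(Z^2n)$. They contain all pairs with $S\le t/2$, and only pairs with $S\le3t/2$.

\emph{Compressing the columns.} For each kept biclique $A_f\times B_f$, create a new row equal to the center of $A_f$, give it weight $|A_f|$, and join it to every column of $B_f$. Apply Theorem~\ref{thm:compress} to this graph. (Multiplying $x,\phi,\psi$ and the threshold by $5$ makes the data integral.) In the output, replace each center by its set $A_f$. All previously covered pairs remain covered, and by \eqref{eq:center} the slack bound grows by a factor of at most $10\kappa_0$. The column sets now have total size at most $Zn$, and the row sets have total size $O(Z^3n)$.

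\emph{Compressing the rows.} Repeat the last step with rows and columns exchanged. The row sets then have total size at most $Zn$, and the column sets at most $Z\cdot Zn$. All slacks are at most $150\kappa_0^2t=\kappa t/2$, as required.

Every family above has size $O(Z^3n)=O(2^{2L})$, so length $3L$ is sufficient. The total time is $Z^4n\poly(L)=O(n2^{\gamma L})$.
\end{proof}

\section{Solving Optimal Transport Exactly}\label{sec:ot}
\subsection{Three dimensions}
Let $M\le nU$ be the total mass and let $\kappa$ be as in Theorem~\ref{thm:cover}. We work with the scaled costs $c_{ij}=D\|x_i-y_j\|^2$, where $D=12\kappa^2M$. Feasible integer potentials define a slack system, because
\[
S_{ij}=(D\|x_i\|^2-u_i)+(D\|y_j\|^2-v_j)-\ip{2Dx_i}{y_j}.
\]
All costs are at most $c_{\max}:=12DU^2$. Algorithm~\ref{alg} repeatedly solves the transport problem with approximate slacks as costs.

\begin{algorithm}[h]
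\caption{Exact transport via slack covers}\label{alg}
\begin{algorithmic}[1]
\State $u\gets0$, $v\gets0$.
\For{$1+\lceil2\kappa\ln c_{\max}\rceil$ iterations}
\State Compute the covers of Theorem~\ref{thm:cover} for the current slacks.
\State For each biclique $A'\times B'$ at each scale $t$, create a hub. Add arcs of cost $\kappa t$ from $A'$ to the hub and arcs of cost $0$ from the hub to $B'$, all of capacity $M+1$.
\State Find an integral minimum-cost flow from supplies $\mu$ to demands $\nu$, and optimal potentials $u',v'$ at the sources and sinks.
\State Pair incoming with outgoing flow greedily at each hub, obtaining a plan $\pi$.
\State $u_i\gets u_i+\lfloor u'_i/(2\kappa)\rfloor$ and $v_j\gets v_j+\lfloor v'_j/(2\kappa)\rfloor$ for all $i,j$.
\State Shift $u$ and $v$ by opposite constants so that $u_1=0$.
\EndFor
\State \Return the last plan $\pi$.
\end{algorithmic}
\end{algorithm}

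\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an iteration that starts with feasible potentials of gap $g$. Let $\widehat S_{ij}$ be the distance from $i$ to $j$ in the network. Every hub joining $i$ to $j$ costs at least $S_{ij}$. The pair is covered at the smallest scale $t\ge\max(1,S_{ij})$. Hence
\begin{equation}\label{eq:sandwich}
S_{ij}\le\widehat S_{ij}\le\kappa(2S_{ij}+1).
\end{equation}
No arc is saturated, so $u'_i+v'_j\le\widehat S_{ij}$ for all pairs, with equality on the support of $\pi$. In particular, $\pi$ is optimal for the costs $\widehat S$, and
\begin{equation}\label{eq:progress}
g\ \le\ \ip S\pi\ \le\ \ip{\widehat S}\pi=\ip\mu{u'}+\ip\nu{v'}\ \le\ \kappa(2g+M).
\end{equation}

The update increases $u_i+v_j$ by an integer that is at most $S_{ij}+\frac12$, by \eqref{eq:sandwich}. The potentials therefore stay feasible. By \eqref{eq:progress}, their value increases by at least $g/(2\kappa)-2M$. The initial gap is at most $Mc_{\max}$, so after $r$ iterations the gap is at most $e^{-r/(2\kappa)}Mc_{\max}+4\kappa M$.

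The last iteration thus starts with $g\le5\kappa M$. By \eqref{eq:progress}, its plan exceeds the optimal cost by at most $\ip S\pi\le11\kappa^2M<D$. The cost of every integral plan is a multiple of $D$, and some optimal plan is integral. So $\pi$ is optimal.

It remains to bound the length of the slack systems. The same recurrence shows that the gap never exceeds its initial value by more than $4\kappa M$, so the value is always at least $-4\kappa M$. Consequently
\[
\sum_{i,j}\mu_i\nu_jS_{ij}=\sum_{i,j}\mu_i\nu_jc_{ij}-M\big(\ip\mu u+\ip\nu v\big)\le M^2(c_{\max}+4\kappa).
\]
All terms on the left are nonnegative, so this bounds every slack. Since $u_1=0$, it also bounds every potential. We may therefore take $L=O(\log(\kappa nU))$, with an absolute implied constant. Each of the $O(\log(nU))$ iterations uses a network with $O(n2^{\gamma L})$ arcs. The theorem follows from Theorems~\ref{thm:flow} and~\ref{thm:cover} after dividing $\gamma$ by an absolute constant.
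\end{proof}

\subsection{Four dimensions}
The squared residual of a point $(\xi,\zeta)$ from the line with slope $\sigma$ and intercept $e$ is
\begin{equation}\label{eq:lift}
(\zeta-\sigma\xi-e)^2=\zeta^2+e^2-\big\langle(\xi^2,\ \xi\zeta,\ \zeta,\ \xi),\ (-\sigma^2,\ 2\sigma,\ 2e,\ -2\sigma e)\big\rangle .
\end{equation}
This is a slack system with vectors in $\R^4$. Standard integer grids have $\Omega(n^{4/3})$ incidences between $n$ points and $n$ lines. If we multiply \eqref{eq:lift} by $\kappa+1$, every biclique of a $(1,\kappa)$-cover consists of incidences, so it has only one point or only one line. Such a cover has size $\Omega(n^{4/3})$, and Theorem~\ref{thm:cover} fails in $\R^4$. The same identity gives the reduction.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let the points be $p_1,\dots,p_n$ and the lines $\ell_1,\dots,\ell_n$, with all integers bounded by $V\ge1$. Add the point $p_0=(2V,4V^2)$ and the line $\ell_0$ with slope $2V$ and intercept $4V^2$. This creates no new incidence. For $1\le i\le n$, also add the line $\ell'_i$ through $p_0$ and $p_i$, and the point $p'_i=\ell_0\cap\ell_i$. These exist, no $\ell'_i$ is vertical, and their parameters are rationals with numerators and denominators bounded by $\poly(V)$.

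Consider perfect matchings between the $2n+1$ points and the $2n+1$ lines, with cost \eqref{eq:lift}. If $p_i\in\ell_j$, there is a matching of cost zero. It uses $(p_0,\ell'_i)$, $(p_i,\ell_j)$ and $(p'_j,\ell_0)$, together with $(p_r,\ell'_r)$ for $r\ne i$ and $(p'_r,\ell_r)$ for $r\ne j$. Conversely, every matching sends one of the $n+1$ points $p_0,\dots,p_n$ to one of $\ell_0,\dots,\ell_n$. That pair has an integer residual. If the matching costs less than $1$, the pair is an incidence of the original instance.

Lift all points and lines to $\R^4$ by \eqref{eq:lift}, multiply the vectors by an integer $Q=\poly(n,V)$, and round them to $\Z^4$. For large enough $Q$, each inner product divided by $Q^2$ is within $1/(5(2n+1))$ of the original one. An optimal permutation for \eqref{eq:ot} maximizes the sum of inner products, so its cost under \eqref{eq:lift} is within $2/5$ of the minimum. It therefore contains an incidence whenever one exists. Any optimal plan is a convex combination of optimal permutations, so it suffices to check the support of one optimal plan.
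\end{proof}

\section{Conclusion \& Discussion}
On inputs of polynomial precision, exact quadratic transport takes almost-linear time up to dimension three and is at least as hard as the integer Hopcroft problem from dimension four on. Our constants grow very quickly as $\gamma$ decreases, so the algorithm is not practical as it stands. We leave open whether the factor $U^\gamma$ can be replaced by $\poly(\log U)$, and whether the unsquared Euclidean cost in $\R^3$ admits similar covers.

\appendix
\section{Proof of Theorem~\ref{thm:compress}}\label{app}
We call the pairs of $G$ \emph{edges}. Write $x_a=(p_a,z_a)$, where $p_a\in\Z^2$ is the \emph{projection} of row $a$ and $z_a$ is its \emph{height}. Let $\theta_b$ be the third coordinate of $y_b$. Planar terms such as ``collinear'' and ``convex hull'', when applied to rows, refer to their projections.

Put $\eta=\beta/2$. Choose an integer $k\ge8$ and then a positive rational $\rho$ such that
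\[
(2k)^{16/k}e^{2/k}\le2^\eta,\qquad 192\rho\le k^{-2/\eta},
\]
and set $K=100/\rho$ and $\eps=\rho^3/20000$. Constants hidden in $O(\cdot)$ and $\poly(\cdot)$ may depend on $\eta$.

The proof has four parts. Section~\ref{app:win} divides the edges into windows, inside which slacks obey planar convexity inequalities. Section~\ref{app:patch} divides the neighbors of each column into patches. Section~\ref{app:cross} covers the edges of collinear and crossing patches, and Section~\ref{app:stack} treats stacked patches.

\subsection{Windows}\label{app:win}
For a row $a$ with at least one edge, let $I_a$ be the smallest interval containing $\theta_b$ for all neighbors $b$ of $a$. A \emph{window} is a set of integers $W=\{j2^i,\dots,(j+1)2^i-1\}$ with $i\ge0$. It is \emph{safe} for $a$ if $2\theta-\theta'\in I_a$ for all $\theta,\theta'\in W$. Assign each edge $(a,b)$ to the largest window that contains $\theta_b$ and is safe for $a$. One exists, since $\{\theta_b\}$ is safe.

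A maximal safe window of size $2^i$ lies within distance $O(2^i)$ of an endpoint of $I_a$, so there are $O(1)$ of each size. Thus every row has edges in $O(L)$ windows. The same holds for every column, which lies in one window of each size.

From now on we fix a window $W$. Its rows and columns are the endpoints of the edges assigned to it.

\begin{lemma}\label{lem:convex}
Let $o,a_1,\dots,a_r$ be rows of the window, and suppose that $p_o=\sum_i\lambda_ip_{a_i}$ is a convex combination. For all columns $b,b'$ of the window,
\begin{align}
S(o,b')&\le\sum_i\lambda_iS(a_i,b')+t,\label{eq:up}\\
\sum_i\lambda_iS(a_i,b')&\le S(o,b')+2\sum_i\lambda_iS(a_i,b)+t.\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
For every column $b$ of the whole system, $\sum_i\lambda_iS(a_i,b)-S(o,b)=J(\theta_b)$, where
\[
J(\theta)=\Big(\sum_i\lambda_i\phi_{a_i}-\phi_o\Big)-\Big(\sum_i\lambda_iz_{a_i}-z_o\Big)\theta .
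\]
If $b$ is a neighbor of $o$ in $G$, then $J(\theta_b)\ge-t$. Since $J$ is affine, $J\ge-t$ on all of $I_o$. As $W$ is safe for $o$, columns of the window satisfy $J(\theta_{b'})\ge-t$ and $2J(\theta_b)-J(\theta_{b'})=J(2\theta_b-\theta_{b'})\ge-t$. The first inequality is \eqref{eq:up}. The second gives \eqref{eq:down}, because $S(o,b)\ge0$.
\end{proof}

We cover the edges of the window in \emph{rounds}. Each round covers at least half of the remaining edges, which are then deleted. Deleting edges does not affect Lemma~\ref{lem:convex}. The next three subsections describe one round.

\subsection{Patches}\label{app:patch}
Let $\ell,w$ be powers of two, possibly with negative exponents. A \emph{frame} of \emph{shape} $(\ell,w)$ and \emph{slope} $\sigma$ is a parallelogram
\[
\big\{(\xi+\ell s_1,\ \zeta+\sigma\ell s_1+ws_2):\ s\in[-1,1]^2\big\},\qquad
\xi\in\tfrac\ell4\Z,\quad\zeta\in\tfrac w4\Z,\quad\sigma\in\tfrac w{4\ell}\Z .
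\]
A point lies in $O(1)$ frames of any given shape and slope. Inside a frame, distances are measured in the coordinates $s$. A \emph{strip} is the set of points within distance $\rho$ of a line.

We assign a frame to each non-collinear set of rows as follows. Let $\ell_0$ be its extent in the first coordinate. Let $w_0$ be its largest deviation, in the second coordinate, from the line through a leftmost and a rightmost point. The convex hull has area at least $\ell_0w_0/2$. Take $\ell\in[\ell_0,2\ell_0)$ and $w\in[2w_0,4w_0)$. Take $\xi$ to be the allowed value nearest the middle of the extent, and $\zeta,\sigma$ the allowed values nearest the line's ordinate at $\xi$ and its slope. This frame contains the set, and its area $4\ell w$ is at most $64$ times that of the hull. Since projections are integer points, only $O(L^2)$ shapes occur.

A non-collinear set $P$ of rows is \emph{spread} if no strip of its frame contains more than $|P|/k$ of its rows.

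\begin{lemma}\label{lem:patch}
The remaining neighbors of each column can be partitioned into $O(L2^{\eta L})$ sets, each collinear or spread, in time $2^{\eta L}\poly(L)$ per neighbor.
\end{lemma}
\begin{proof}
Fix $O(1)$ rational test lines such that the part of any strip inside $[-1,1]^2$ lies within distance $2\rho$ of one of them. Start with the set $P$ of all unassigned neighbors. While $P$ is non-collinear and more than $|P|/k$ of its rows lie within $2\rho$ of one test line, replace $P$ by those rows and recompute the frame. The final set is collinear or spread.

The $2\rho$-neighborhood of a line occupies at most a $3\rho$ fraction of a frame. Each replacement therefore multiplies the area of the hull by at most $192\rho\le k^{-2/\eta}$. That area starts at most $2^{2L+2}$, and it is at least $1/2$ while $P$ is non-collinear. So the number $r$ of replacements satisfies $k^r=O(2^{\eta L})$. The final set thus contains an $\Omega(2^{-\eta L})$ fraction of the unassigned neighbors. Remove it and repeat.
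\end{proof}

We call these sets \emph{patches}. A patch $P$ remembers its column $b_P$, so each remaining edge corresponds to exactly one pair $(a,P)$ with $a\in P$.

A row of a spread patch is \emph{inner} if its coordinate $s_1$ differs by at least $\rho$ from both the minimum and the maximum of $s_1$ over the patch. The other rows lie in two strips, so at least $3/4$ of the rows are inner.

For a row $a$ and a shape $(\ell,w)$, consider all spread patches of that shape in which $a$ is inner. Put $R=160/\rho^2$. If two of their slopes differ by more than $2Rw/\ell$, we call $a$ a \emph{crossing} row of each of these patches. Otherwise we call it a \emph{stacked} row of each. In the second case only $O(1)$ slopes occur. Hence
\begin{equation}\label{eq:frames}
\text{the patches in which a given row is stacked have only $O(L^2)$ distinct frames.}
\end{equation}

\subsection{Collinear and crossing patches}\label{app:cross}
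A set $T$ of rows is \emph{tight} if $S(a,b)+t\le2K\,(S(a',b)+t)$ for all $a,a'\in T$ and all columns $b$ of the window. We first find tight sets, and then merge them into bicliques.

\begin{claim}\label{cl:line}
A collinear patch splits into $O(L)$ tight sets.
\end{claim}
\begin{proof}
Let $u_-,u_+$ be rows at the two ends of the patch $P$. For $o\in P$, write $p_o=(1-\lambda)p_{u_-}+\lambda p_{u_+}$, taking $\lambda=0$ if all projections coincide. Put $F_\lambda(b)=(1-\lambda)S(u_-,b)+\lambda S(u_+,b)$. Since $F_\lambda(b_P)\le t$, Lemma~\ref{lem:convex} gives
\[
S(o,b)-t\ \le\ F_\lambda(b)\ \le\ S(o,b)+3t
\]
for every column $b$ of the window. Group the rows by $\lfloor\log_2\lambda\rfloor$ and $\lfloor\log_2(1-\lambda)\rfloor$, allowing the value $-\infty$. There are $O(L)$ groups, because $\lambda$ has denominator at most $2^{L+1}$. Within a group, the functions $F_\lambda$ agree up to a factor $2$. So any two rows $o,o'$ of a group satisfy $S(o,b)+t\le8(S(o',b)+t)$.
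\end{proof}

\begin{claim}\label{cl:cross}
The crossing rows of a spread patch form a tight set.
\end{claim}
\begin{proof}
Fix a leftmost row $u_-$ and a rightmost row $u_+$ of the patch $P$, and let $o$ be a crossing row of $P$. Then $o$ is inner in a patch $P'$ of the same shape whose slope differs from that of $P$ by at least $Rw/\ell$. Let $v_-,v_+$ be a leftmost and a rightmost row of $P'$. Put $\delta=\rho/10$. We first show that, for some $v\in\{v_-,v_+\}$, there is a convex combination
\begin{equation}\label{eq:combo}
p_o=\lambda_-p_{u_-}+\lambda_+p_{u_+}+\lambda_0p_v,\qquad\lambda_-,\lambda_+\ge\delta,\quad\lambda_0\le\delta/4 .
\end{equation}

Use the frame coordinates of $P$, translated so that $p_o=0$. The first coordinates of $u_+,v_+$ lie in $[\rho,2]$, and those of $u_-,v_-$ lie in $[-2,-\rho]$. The second coordinates of $u_\pm$ lie in $[-2,2]$. Those of $v_\pm$ have opposite signs and absolute value at least $R\rho-2$. The line through $u_\pm$ has $|s_2|\le2$ at $s_1=0$, and $|s_2|\le6/\rho$ whenever $|s_1|\le2$.

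Let $f$ be the signed deviation from this line in the second coordinate. Then $|f(p_o)|\le2$, while the values $f(p_{v_\pm})$ have opposite signs and absolute value at least $80/\rho$. Choose $v$ so that $\lambda_0=f(p_o)/f(p_v)\ge0$. Then $\lambda_0\le\rho/40=\delta/4$. The point $(p_o-\lambda_0p_v)/(1-\lambda_0)$ lies on the line and has $|s_1|\le\rho/2$. It is therefore a convex combination of $p_{u_\pm}$ with both weights at least $\rho/8$. This proves \eqref{eq:combo}. The same statement holds with $P$ and $P'$ exchanged.

Now put $E(b)=S(u_-,b)+S(u_+,b)$ and $E'(b)=S(v_-,b)+S(v_+,b)$. Apply \eqref{eq:down} to \eqref{eq:combo} and to its counterpart for $P'$. For every column $b$ of the window, we obtain
\begin{align*}
\delta E(b)&\le S(o,b)+3t+\tfrac\delta2E'(b_P),\\
\delta E'(b)&\le S(o,b)+3t+\tfrac\delta2E(b_{P'}).
\end{align*}
Take $b=b_{P'}$ in the first line and $b=b_P$ in the second. Both columns are neighbors of $o$, so $\delta E(b_{P'})$ and $\delta E'(b_P)$ are each at most $4t$ plus half of the other. Both are thus at most $8t$. Substituting back gives
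\[
\delta E(b)\le S(o,b)+7t,\qquad \delta E'(b)\le S(o,b)+7t .
\]
In the other direction, \eqref{eq:up} gives $S(o,b)\le E(b)+\frac\delta4E'(b)+t$. With the bound on $\delta E'(b)$, this implies $S(o,b)\le2E(b)+4t$.

The function $E$ does not depend on $o$. Hence any two crossing rows $o,o'$ of $P$ satisfy $S(o,b)+t\le2E(b)+5t\le(19/\delta)(S(o',b)+t)$, and $19/\delta\le2K$.
\end{proof}

\begin{lemma}\label{lem:tight}
All edges of collinear patches, and all edges $(a,P)$ in which $a$ is crossing, can be covered by bicliques with $S=O(t)$. Each column is used $O(L)$ times per patch. The total weight of the row sets is $O(2^{\eta L})$ times the weight of the rows of the window.
\end{lemma}
\begin{proof}
List the nonempty tight sets of Claims~\ref{cl:line} and~\ref{cl:cross}, each with the column of its patch. While the list is nonempty, let $X_0$ consist of one row of a listed set, and let $X_{i+1}$ be the union of the listed sets that meet $X_i$. Stop at the first $i$ with $\omega(X_{i+1})\le2^{\lceil\eta L\rceil}\omega(X_i)$. Since $\omega(A)\le2^L$, we have $i\le1/\eta$. Output the biclique whose rows are $X_{i+1}$ and whose columns are those of the sets meeting $X_i$. Then delete these sets.

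Any two rows of $X_{i+1}$ are linked by a chain of at most $2i+2$ tight sets, and each output column has a neighbor in $X_{i+1}$. So $S\le2t(2K)^{2/\eta+2}$ on the biclique. After the deletion no listed set meets $X_i$, so the sets $X_i$ of different bicliques are disjoint. This gives the weight bound. Each tight set contributes its column once.
\end{proof}

\subsection{Stacked patches}\label{app:stack}
Divide $[-1,1]^2$ into a fixed grid of $O(1)$ cells of diameter at most $\eps$. Two spread patches belong to the same \emph{class} if they have the same frame and their rows occupy exactly the same cells. There are $O(1)$ classes per frame. We fix a class and work in its frame coordinates.

\paragraph{Cores.} A spread patch is not contained in a strip, so its hull has width more than $2\rho$ in every direction. By Blaschke's theorem, a planar convex body of minimum width $r$ contains a disk of radius $r/3$. The hull of every patch in the class is within Hausdorff distance $\eps$ of the hull of the centers of the occupied cells. Hence there is a rational point $c$, depending only on the set of occupied cells, such that the hull of every patch in the class contains the disk of radius $\rho/3$ around $c$.

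Let $\bar a$ be the center of a patch $P$, and put $\lambda=\rho/10$. The point $(c-\lambda p_{\bar a})/(1-\lambda)$ lies in that disk, so it is the projection of a convex combination $a^\circ$ of three rows of $P$. Define the \emph{core} of $P$ as $c_P=\lambda\bar a+(1-\lambda)a^\circ$. It is a convex combination of rows of $P$ with projection $c$. By \eqref{eq:center},
\begin{equation}\label{eq:core}
S(c_P,b_P)\le t,\qquad S(a,b)\le K\,S(c_P,b)\quad\text{for all $a\in P$ and all columns $b$}.
\end{equation}
Let $z_P$ be the height of $c_P$ and let $\theta_P=\theta_{b_P}$. Define $\Delta(P,P')=(z_{P'}-z_P)(\theta_{P'}-\theta_P)$. All cores have the same projection, so
\[
S(c_P,b_{P'})+S(c_{P'},b_P)=\Delta(P,P')+S(c_P,b_P)+S(c_{P'},b_{P'}).
\]
It follows that
\begin{equation}\label{eq:delta}
\Delta(P,P')\ \le\ S(c_P,b_{P'})+S(c_{P'},b_P)\ \le\ \Delta(P,P')+2t,\qquad\text{and so}\quad\Delta(P,P')\ge-2t .
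\end{equation}

\paragraph{Runs.} Sort the patches of the class by $\theta_P$. Cut the list greedily into maximal consecutive \emph{runs}, in each of which the range of $\theta_P$ times the range of $z_P$ is at most $(1/\eps+4)t$. If $P,P'$ are in the same run, then \eqref{eq:core} and \eqref{eq:delta} give
\begin{equation}\label{eq:run}
S(a,b_{P'})\le K(1/\eps+6)\,t\qquad\text{for all }a\in P.
\end{equation}
So each run defines a biclique of small slack. The next three claims show that each row needs to join only a few of these. Call two patches \emph{far} if $\Delta(P,P')\ge t/\eps$.

\begin{claim}\label{cl:far}
If $P$ is in run $j$, $P'$ is in run $j'$, and $j'-j\ge2L+4$, then $P$ and $P'$ are far.
\end{claim}
\begin{proof}
For $j<i<j'$, extend run $i$ by the first patch of run $i+1$. By maximality, the product of its two ranges now exceeds $(1/\eps+4)t$. The $\theta$-values of these extended runs span at least $2L+3$ subintervals of $[\theta_P,\theta_{P'}]$, with disjoint interiors and positive integer lengths.

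An interval that is longer than its distance $r$ from $\theta_P$ ends at distance at least $2r+1$. Since $\theta_{P'}-\theta_P\le2^{L+1}$, at most $L+1$ intervals have this property. The same holds for $\theta_{P'}$. So some interval, of length $\tau$, is at distance at least $\tau$ from both $\theta_P$ and $\theta_{P'}$.

For every patch $P''$ of that extended run, the bound $\Delta\ge-2t$ gives $z_P\le z_{P''}+2t/\tau$ and $z_{P'}\ge z_{P''}-2t/\tau$. The values $z_{P''}$ have range greater than $(1/\eps+4)t/\tau$. Therefore $z_{P'}-z_P>t/(\eps\tau)$, while $\theta_{P'}-\theta_P\ge\tau$.
\end{proof}

Draw an \emph{arrow} $P\to P'$ if the two patches are far and $S(c_P,b_{P'})\ge\Delta(P,P')/2$. By \eqref{eq:delta}, any two far patches have an arrow in at least one direction. The \emph{sign} of the arrow is that of $\theta_{P'}-\theta_P$. Its \emph{scale} is the power of two $h$ with $h\le|z_{P'}-z_P|<2h$. Since $t\ge1$, every scale lies in $[2^{-L},2^{L+1}]$, so there are $N=2L+2$ possible scales.

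For $a\in P$, let $\Lambda(a,P)$ be the set of scales of the arrows $P\to P'$ with $a\in P'$. We call $a$ \emph{quiet} in $P$ if
\[
|\Lambda(a,P)|\le m:=\big\lceil8N/k+8+8\log_2(1/\eps)\big\rceil .
\]
Arrows and quiet rows are used only in the analysis. The geometric content of the next claim is that the patches at a given distance above $P$ can touch $P$ only near a single line.

\begin{claim}\label{cl:hinge}
At least $3/4$ of the rows of every spread patch are quiet.
\end{claim}
\begin{proof}
We use the following fact. Suppose that $X\subseteq[-1,1]^2$ is not contained in a strip, and that an affine function $f$ satisfies $|f|\le\alpha$ on $X$. Then
\begin{equation}\label{eq:affine}
\|\nabla f\|\le\alpha/\rho\qquad\text{and}\qquad|f|\le4\alpha/\rho\ \text{ on }[-1,1]^2 .
\end{equation}
Indeed, a larger gradient would place $X$ in the strip around $\{f=0\}$, and the square has diameter less than $3$.

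Fix $P$ and a sign, and consider only the arrows out of $P$ with that sign. For such an arrow $P\to P'$ of scale $h$, put $\tau=|\theta_{P'}-\theta_P|$ and
\[
H(a)=\frac{S(a,b_{P'})-S(a,b_P)}{\tau}.
\]
This function is affine in $(p_a,z_a)$, and its coefficient of $z_a$ is $-1$ or $+1$ according to the sign. So \emph{the difference of two such functions is an affine function of $p_a$ alone}. Because the patches are far, $t/\tau\le2\eps h$. From \eqref{eq:core}, \eqref{eq:delta} and the definition of an arrow, we get
\begin{equation}\label{eq:H}
-2\eps h\le H\le3Kh\ \text{ on }P,\qquad H\le2\eps h\ \text{ on }P\cap P',\qquad H(c_P)\ge h/3 .
\end{equation}

Let $h_0$ be the smallest scale of these arrows, if there are any, and let $H_0$ be the function of one arrow of that scale. Fix a scale $h\ge h_0/\eps$. Let $X$ be the set of rows $a\in P$ for which there is an arrow $P\to P_a$ of scale $h$ with $a\in P_a$. We show that $X$ lies in a strip.

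Suppose that it does not. Write $\tau_a,H_a$ for the data of the arrow $P\to P_a$. Among these arrows choose one with the least $\tau_a$, and denote its data by $P_*,\tau_*,H_*$. Fix $a\in X$. Since $P_*$ is in the class of $P$, it has a row $a'$ in the same cell as $a$. Using $S\ge0$, $\tau_a\ge\tau_*$ and $S(a',b_{P_*})\le t$, we find
\[
H_a(a')\ \ge\ -\frac{S(a',b_P)}{\tau_a}\ \ge\ -\frac{S(a',b_P)}{\tau_*}\ \ge\ H_*(a')-2\eps h .
\]
By \eqref{eq:H}, $|H_a-H_*|\le4Kh$ on the spread set $P$. So by \eqref{eq:affine}, $H_a-H_*$ has gradient of norm at most $4Kh/\rho$. The projections of $a$ and $a'$ are within distance $\eps$, and $H_a(a)\le2\eps h$. Hence
\[
-2\eps h\ \le\ H_*(a)\ \le\ H_a(a)+2\eps h+4K\eps h/\rho\ \le\ 5K\eps h/\rho .
\]
We also have $|H_0|\le3Kh_0\le3K\eps h$ on $P$, and therefore at $c_P$. Thus $|H_*-H_0|\le8K\eps h/\rho$ on $X$. Applying \eqref{eq:affine} to $X$ gives
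\[
H_*(c_P)\ \le\ 32K\eps h/\rho^2+3K\eps h\ \le\ 35K\eps h/\rho^2\ <\ h/3,
\]
which contradicts \eqref{eq:H}. So $X$ lies in a strip, and $|X|\le|P|/k$.

For each of the two signs, at most $1+\log_2(1/\eps)$ scales lie in $[h_0,h_0/\eps)$, and every other scale involves at most $|P|/k$ rows. The average of $|\Lambda(a,P)|$ over $a\in P$ is therefore at most $2N/k+2+2\log_2(1/\eps)\le m/4$. Markov's inequality completes the proof.
\end{proof}

\begin{claim}\label{cl:count}
The patches of the class in which a given row $a$ is quiet lie in at most
\[
q:=(2L+4)\,2^m\sum_{j\le m}\binom Nj=O(L2^{\eta L})
\]
runs.
\end{claim}
\begin{proof}
Choose one such patch from each run that has one. Group the chosen patches by the index of their run modulo $2L+4$ and by the set $\Lambda(a,P)$. It suffices to show that a group with common set $\Lambda$ has at most $2^{|\Lambda|}$ members.

Any two members are far by Claim~\ref{cl:far}, so they are joined by an arrow. Both contain $a$, so the scale of their height difference belongs to $\Lambda$. A set of reals whose pairwise distances use at most $j$ scales has at most $2^j$ elements. To see this, let $h$ be the largest scale used and split the set at the midpoint of its range. Each part has diameter less than $h$ and so uses at most $j-1$ scales, and we conclude by induction.

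Finally, $\sum_{j\le m}\binom Nj\le k^m(1+1/k)^N$. Since $m=8N/k+O(1)$,
\[
q\le(2L+4)(2k)^me^{N/k}=O\Big(L\big((2k)^{16/k}e^{2/k}\big)^{L+1}\Big)=O(L2^{\eta L})
\]
by the choice of $k$.
\end{proof}

\begin{lemma}\label{lem:stack}
We can find bicliques with $S=O(t)$ that cover at least as many stacked edges as there are edges that are both stacked and quiet. Each column is used at most once per patch, and each row is used $O(L^32^{\eta L})$ times.
\end{lemma}
\begin{proof}
By \eqref{eq:frames}, each row $a$ is stacked in patches of only $O(L^2)$ classes. In each of these classes, count for every run the patches in which $a$ is stacked. Let $a$ select the $q$ runs with the largest positive counts, or all runs with positive count if there are fewer than $q$. For every run, output the biclique formed by the rows that selected it and the columns of its patches.

The slack bound is \eqref{eq:run}, and the usage bounds are immediate. By Claim~\ref{cl:count}, in each class some $q$ runs contain all the patches in which $a$ is stacked and quiet. The selected runs have at least as large a total count.
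\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{thm:compress}]
In each round we form the patches and output the bicliques of Lemmas~\ref{lem:tight} and~\ref{lem:stack}. All edges of collinear patches are covered. In a spread patch, at least $3/4$ of the rows are inner and at least $3/4$ are quiet. So at least half of its rows are either crossing, or stacked and quiet. The two lemmas therefore cover at least half of the remaining edges. Since $|G|\le2^{2L}$, each window needs at most $2L+1$ rounds.

Every biclique satisfies $S\le\kappa_0t$ for a constant $\kappa_0$ depending only on $\eta$. Every row and column belongs to $O(L)$ windows. Summing over windows and rounds, and using Lemma~\ref{lem:patch}, each column is used $2^{\eta L}\poly(L)$ times. Likewise, the row sets have total weight at most $2^{\eta L}\poly(L)\,\omega(A)$.

Apart from Lemma~\ref{lem:patch}, a round uses only sorting, breadth-first search, planar convex hulls and Lemma~\ref{lem:span}. These act on lists whose total length is linear in the number of edges, and on rationals with $O(L)$ bits. The total time is $2^{\eta L}\poly(L)\,(|G|+|A|+|B|)$. Since $\eta=\beta/2$, all three bounds hold with $Z=C2^{\beta L}$ for a suitable constant $C$.
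\end{proof}

\end{document}
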